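# Inference from Positive Data under General Criteria of Success

Claude

*Autonomous unpublished manuscript*

Angluin (1980) used enumerable telltale sets to characterize the indexed families of nonempty recursive languages that are inferrable from positive data. We extend her theorem to other criteria of success. The learner outputs a list of indices from the family at each step, and a criterion is any nonempty set of patterns of right and wrong guesses that is closed under finite changes and under correction of errors. For learners that need not be computable, every criterion either admits all countable families or is characterized by telltales ranked below a threshold depending only on the criterion. For Borel criteria the threshold is a countable ordinal, and every nonzero countable ordinal occurs.

For computable learners we prove the corresponding effective characterization whenever a game attached to the criterion has suitable recursive strategies. This covers fixed positive lower bounds on the frequency of success, lists of fixed or bounded length, and every finite-state single-guess criterion that does not admit all indexed families. For a general Borel criterion with a threshold, the effective characterization holds relative to all sufficiently strong oracles, and it can fail without one.

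## 1. INTRODUCTION

In the model of Gold (1967), a learner reads an enumeration of an unknown language and keeps guessing which language it is. Angluin (1980) determined when a computable learner can converge to a correct index on every member of an indexed family of nonempty recursive languages. One must be able to enumerate, from each index $i$, a finite *telltale*: a subset of $L_i$ that lies in no proper sublanguage of $L_i$ belonging to the family. This is her Condition 1. Her Condition 2 asks only that telltales exist.

De Jongh and Kanazawa (1996) extended the theorem to families of recursively enumerable languages. Baliga, Case, and Jain (1999) showed that Condition 2 characterizes behaviorally correct inference of indexed families when arbitrary grammars may be guessed. Lange, Zeugmann, and Zilles (2008) survey many other variants.

We are concerned with a different assumption, namely that all but finitely many guesses are right. One might instead ask for right guesses a third of the time, or on a set belonging to a given filter, or somewhere in a short list. For total functions, identification with a prescribed frequency was studied by Podnieks (1974), Pitt (1989), and Kinber and Zeugmann (1991), and gives a hierarchy with breakpoints $1/k$. For languages, the closest result to ours is that of Charikar, Pabbaraju, and Tewari (2025). They characterize identification with lists of fixed length $k$ by a $k$-fold telltale condition, without requiring the learner to be computable.

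We treat such criteria together. Each language receives a finite set and an ordinal, and any proper sublanguage containing the set must have a smaller ordinal. Theorem 2 shows that, for unrestricted learners, a criterion that excludes any family at all does nothing more than bound these ordinals. No definability assumption is needed. Theorem 1 is the effective characterization, for criteria whose game has suitable recursive strategies. Angluin's theorem is a case of Theorem 1 with bound 1, and the list characterization is a case of Theorem 2 with bound $k$. We also show that Borel criteria give countable bounds, give tests that verify the hypothesis of Theorem 1, and compute the bound in several examples. A counterexample shows that some effectiveness hypothesis on the criterion is needed.

Several ingredients come from earlier work. Our learner follows a descending chain of candidates, as do those of Kleinberg and Mullainathan (2024) and of Charikar, Pabbaraju, and Tewari. Our game abstracts the adversary of the latter paper. The construction of telltales iterates the locking argument of Blum and Blum (1975) and Angluin. The rank in Section 4 is the Cantor–Bendixson rank for the topology that Kleinberg and Wei (2025) use in language generation. The use of games and $F_\sigma$ separation to study generalized limits follows work on filters by Laflamme (1996), Laczkovich and Recław (2009), and Debs and Saint Raymond (2009).

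## 2. DEFINITIONS

Strings are coded by natural numbers. A *language* is a nonempty set of natural numbers, and $L[n]$ denotes $L\cap\{0,\dots,n\}$. A *presentation* of $L$ is an infinite sequence with range $L$. A *family* is a sequence $L_1,L_2,\dots$ of languages, possibly with repetitions. It is *indexed* if "$x\in L_i$" is decidable from $x$ and $i$.

A *mark* is a nonempty finite binary word, and a *record* is an infinite sequence $X=X_1,X_2,\dots$ of marks. We write $X\le^*Y$ if, for all but finitely many $n$, the marks $X_n$ and $Y_n$ have the same length and $Y_n$ has a 1 wherever $X_n$ does. A *criterion* is a nonempty set $\mathcal S$ of records such that

$$X\in\mathcal S\ \text{ and }\ X\le^*Y\quad\text{imply}\quad Y\in\mathcal S .$$

Records carry the product topology, with the set of marks discrete. Records are *pairwise disjoint* if, for each $n$, their $n$th marks have a common length and no two have a 1 in the same position.

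A *learner* $M$ is a partial function from finite sequences of numbers to nonempty finite lists of indices. Its record on a presentation $x_1,x_2,\dots$ of $K$ has as its $n$th mark the list $M(x_1,\dots,x_n)$, with each entry $g$ replaced by 1 if $L_g=K$ and by 0 otherwise. A family is *$\mathcal S$-identifiable* if some learner has a record that is defined and belongs to $\mathcal S$ on every presentation of every language of the family. It is *$\mathcal S$-inferrable* if the learner can be taken partial recursive.

Let $\mathcal A$ be a nonempty collection of sets of positive integers, closed under supersets and finite changes. It defines a *single-guess criterion*: almost all marks have length one, and $\{n:X_n=1\}\in\mathcal A$. The cofinite sets define *Gold's criterion*.

For a countable ordinal $\beta$, the game $\Gamma(\mathcal S,\beta)$ is played in rounds $n=1,2,\dots$ by Presenter and Guesser.

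1. Presenter announces a *stack* of ordinals $\beta=\lambda_0>\dots>\lambda_h$, where $h\ge0$, and a *depth* $d_n$. We call $\lambda_r$ the *label* of *level* $r$. We require $d_1=0$. For $n>1$, levels $0,\dots,d_n$ must be present, with the same labels, in this stack and the preceding one.
2. Guesser answers with a nonempty finite list of natural numbers.

Let $X^r$ be the record obtained from the answers by writing 1 for entries equal to $r$ and 0 for the others. Let $d=\liminf d_n$. This is finite, since otherwise the eventual labels would descend forever. Guesser wins if $X^d\in\mathcal S$, and otherwise Presenter wins. Informally, the stack is a descending chain of candidate languages, those beyond level $d_n$ are replaced in round $n$, and the target is the last candidate that is eventually permanent.

In the game $\Gamma(\mathcal S,\infty)$ every label is the symbol $\infty$, the labels need not decrease, and Guesser wins if $d$ is infinite or $X^d\in\mathcal S$. We regard $\infty$ as greater than every ordinal.

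When a recursive ordinal $\alpha$ is mentioned, we fix a recursive well-ordering of type $\alpha+1$ with recursive successor function and use it to code the ordinals up to $\alpha$. For $\alpha\ge1$, a criterion $\mathcal S$ has *effective order* $\alpha$ if

(E1) Guesser has winning strategies in the games $\Gamma(\mathcal S,\beta)$, $\beta<\alpha$, that are recursive uniformly in $\beta$, and

(E2) Presenter has a recursive strategy in $\Gamma(\mathcal S,\alpha)$ that wins whenever Guesser's answers form a recursive sequence.

The halting set is denoted by $\varnothing'$. We use the limit lemma of Shoenfield (1959): a total function is recursive in $\varnothing'$ if and only if it is *limiting recursive*, that is, the pointwise limit of a uniformly recursive sequence of functions.

## 3. CHARACTERIZING CONDITION FOR RECURSIVE LEARNERS

Angluin's telltale for $L_i$ excludes every proper sublanguage in the family. The condition below lets some of them survive, provided they carry smaller ordinals. The bound on the ordinals measures how long a chain of competing candidates the learner may have to serve at once.

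CONDITION 1($\alpha$). An indexed family *satisfies Condition* 1($\alpha$) if there are sets $T_i$, recursively enumerable uniformly in $i$, and a limiting recursive function $o$ with values below $\alpha$, such that for all $i$ and $j$

(i) $T_i$ is a finite subset of $L_i$, and

(ii) if $T_i\subseteq L_j\subsetneq L_i$, then $o(j)<o(i)$.

Condition 1(1) is exactly Angluin's Condition 1.

THEOREM 1. *Let $\mathcal S$ be a criterion of effective order $\alpha$. An indexed family is $\mathcal S$-inferrable if and only if it satisfies Condition* 1($\alpha$).

*Proof.* Assume Condition 1($\alpha$). Let $T_g^{(n)}$ be the part of $T_g$ enumerated in $n$ steps, and let $o_n(g)<\alpha$ be a recursive approximation to $o(g)$. The learner works as follows.

*Stage $n$.* Let $D_n$ be the set of the first $n$ inputs, and put

$$E_0^n=\{g\le n: T_g^{(n)}\subseteq D_n\subseteq L_g\}.$$

If this set is empty, output the list $(1)$. Otherwise, for as long as $E_r^n$ is nonempty, put $c_r^n=\min E_r^n$ and

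$$E_{r+1}^n=\{g\in E_r^n: L_g[n]\subsetneq L_{c_r^n}[n]\ \text{ and }\ o_n(g)<o_n(c_r^n)\}.$$

Let $\pi_n$ be the resulting finite sequence of pairs $(c_r^n,o_n(c_r^n))$. Its second components form a stack with first label $\beta=o_n(c_0^n)$. Let $n'$ be least such that $\pi_{n'},\dots,\pi_n$ all exist and have the same first pair. Simulate $n$ rounds of $\Gamma(\mathcal S,\beta)$, in which Guesser follows (E1) and Presenter moves as follows.

- In rounds $t<n'$ he plays the stack $(\beta)$ with depth 0.
- In round $n'$ he plays the stack of $\pi_{n'}$ with depth 0.
- In rounds $t>n'$ he plays the stack of $\pi_t$. The depth is the largest $r$ such that $\pi_{t-1}$ and $\pi_t$ have the same pairs at levels $0,\dots,r$.

Output Guesser's last answer with each entry $r$ replaced by $c_r^n$, or by 1 if $c_r^n$ is undefined.

Suppose the input presents $K=L_m$. Put $E_0=\{g:T_g\subseteq K\subseteq L_g\}$, $c_r=\min E_r$, and

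$$E_{r+1}=\{g\in E_r:L_g\subsetneq L_{c_r}\ \text{ and }\ o(g)<o(c_r)\}.$$

Then $m\in E_0$. If $m\in E_r$ and $L_{c_r}\ne K$, then $T_{c_r}\subseteq L_m\subsetneq L_{c_r}$, so $m\in E_{r+1}$ by (ii). The $c_r$ increase strictly and are at most $m$ while this continues. Hence $L_{c_e}=K$ for some $e$. The set $E_{e+1}$ is empty, because every member of $E_0$ names a superset of $K$.

For fixed indices, each test made at stage $n$ eventually has the truth value of the corresponding test in the limit. By induction on $r\le e+1$, for each fixed $g$ and all large $n$ we have $g\in E_r^n$ if and only if $g\in E_r$. Therefore $\pi_n$ eventually begins with the pairs $(c_r,o(c_r))$, $r\le e$, and no $g$ equals $c_{e+1}^n$ for infinitely many $n$.

It follows that $n'$ is eventually constant. The late simulations are then initial parts of one infinite play, in which $d=e$. Guesser wins this play, so $X^e\in\mathcal S$. At late stages every entry $e$ is replaced by the correct index $c_e$. Thus the learner's record $Y$ satisfies $X^e\le^*Y$, and $Y\in\mathcal S$.

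For the converse, let $M$ be a partial recursive learner that succeeds on the family, and let $\tau$ be Presenter's strategy from (E2). A *history* is a finite sequence $H=((x_1,a_1),\dots,(x_n,a_n))$, where the $x_t$ are numbers and the $a_t$ are answers of Guesser. Put $D(H)=\{x_1,\dots,x_n\}$. Let $\tau(H)$ be Presenter's move after the answers $a_1,\dots,a_n$, and let $d(H)$ be its depth.

A *chain* is a sequence $u=(i_0,\dots,i_r)$ with $L_{i_0}\supsetneq\dots\supsetneq L_{i_r}$. Suppose $D(H)\subseteq L_{i_r}$. A *$u$-extension* of $H$ appends zero or more pairs $(x_t,a_t)$ with $x_t\in L_{i_r}$, where $a_t$ is obtained from $M(x_1,\dots,x_t)$ by this rule:

> Replace each entry $g$ by the least $s\le r$ with $L_g[t]=L_{i_s}[t]$. If there is no such $s$, replace it by any number greater than $r$.

Being a $u$-extension is decidable, since $M$ is defined on all nonempty finite sequences from $L_{i_r}$. We say that $H$ *locks level $\ell$ for $u$* if $D(H)\subseteq L_{i_r}$ and $d(H')\ge\ell$ for every $u$-extension $H'$ of $H$. This can be decided with oracle $\varnothing'$.

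If $uj$ is a chain and $D(H)\subseteq L_j$, then every $uj$-extension of $H$ is a $u$-extension. In that case a level that $H$ locks for $u$ is also locked for $uj$.

*Claim.* If $H$ locks level $r$ for $u=(i_0,\dots,i_r)$, then some $u$-extension of $H$ locks level $r+1$ for $u$.

Suppose not. Then every $u$-extension of $H$ has a further $u$-extension $H'$ with $d(H')=r$, and one can be found by search. Starting from $H$, alternate this search with a one-step $u$-extension that appends the next term of a recursive presentation of $L_{i_r}$. We obtain a presentation of $L_{i_r}$ and a recursive sequence of answers, and the play of $\tau$ against these answers has $d=r$.

For large $t$ the sets $L_{i_0}[t],\dots,L_{i_r}[t]$ are distinct, so every correct entry of $M$ is replaced by $r$. The record $Y$ of $M$ therefore satisfies $Y\le^*X^r$. Since $Y\in\mathcal S$, Guesser wins, contrary to (E2). This proves the Claim.

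We now define *admissible* chains $u=(i_0,\dots,i_r)$, together with histories $H_u$ that lock level $r+1$ for $u$. "First" refers to a fixed effective enumeration of histories.

- Every chain $(i)$ is admissible. The empty history locks level 0 for it. Let $H_{(i)}$ be the first $(i)$-extension of the empty history that locks level 1.
- If $u=(i_0,\dots,i_r)$ is admissible, $j>i_r$, and $D(H_u)\subseteq L_j\subsetneq L_{i_r}$, then $uj$ is admissible. The history $H_u$ locks level $r+1$ for $uj$. Let $H_{uj}$ be its first $uj$-extension that locks level $r+2$ for $uj$.

These histories exist by the Claim. Let $\lambda(u)<\alpha$ be the label of level $r+1$ in $\tau(H_u)$. If $uj$ is admissible, all moves from $\tau(H_u)$ through $\tau(H_{uj})$ have depth at least $r+1$. The label of level $r+1$ is thus unchanged between them, and

$$\lambda(uj)<\lambda(u).\tag{1}$$

Admissible chains are increasing sequences of indices, so only finitely many end in a given $i$. With oracle $\varnothing'$ we can decide proper inclusion, and hence find all these chains and their histories. Let $o(i)$ be the least of their values $\lambda(u)$. Let $U_i$ be the union of their sets $D(H_u)$, together with $\min(L_i-L_j)$ for each $j<i$ such that $L_j\subsetneq L_i$. Then $U_i$ is a finite subset of $L_i$.

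Suppose $U_i\subseteq L_j\subsetneq L_i$. The elements added last force $j>i$. Thus $uj$ is admissible for every admissible $u$ ending in $i$. Choosing $u$ with $\lambda(u)=o(i)$, we get $o(j)<o(i)$ from (1).

By the limit lemma, $o$ is limiting recursive, and there are explicitly computable finite sets $U_{i,n}$ equal to $U_i$ for all large $n$. The sets $T_i=L_i\cap\bigcup_nU_{i,n}$ are finite, uniformly enumerable, and contain $U_i$. With $o$ they satisfy Condition 1($\alpha$). ∎

Gold's criterion has effective order 1, by Corollary 2 below. In that case Guesser may always answer $(0)$, and our learner converges to the single index $c_0$. Conversely, a machine that converges in Angluin's sense gives a learner for Gold's criterion: on $n$ inputs, run it for $n$ steps and output its latest guess, or 1 if there is none. So Theorem 1 contains her theorem.

## 4. THE CONDITION WITHOUT EFFECTIVENESS

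We next drop computability and obtain a characterization for every criterion.

CONDITION 2($\alpha$). Let $\alpha\ge1$ be a countable ordinal. A family *satisfies Condition* 2($\alpha$) if there are sets $T_i$ and ordinals $o(i)<\alpha$ with properties (i) and (ii) of Condition 1($\alpha$). It *satisfies Condition* 2($\infty$) if it satisfies Condition 2($\alpha$) for some countable $\alpha$.

Let $\mathcal C^0$ be the set of languages of a family. Let $\mathcal C^{\beta+1}$ consist of those $L\in\mathcal C^\beta$ such that every finite subset of $L$ lies in some $L'\in\mathcal C^\beta$ with $L'\subsetneq L$. Take intersections at limit ordinals. The sequence becomes constant at a countable stage. The *rank* of $L$ is $\beta$ if $L\in\mathcal C^\beta-\mathcal C^{\beta+1}$, and is $\infty$ if $L$ is never removed. The definition gives two facts about languages of the family.

(R1) If $L$ has ordinal rank, there is a finite $T\subseteq L$ such that every $L'$ with $T\subseteq L'\subsetneq L$ has smaller rank.

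(R2) If $\operatorname{rank}L>\gamma$, or $\operatorname{rank}L=\gamma=\infty$, then every finite subset of $L$ lies in some $L'\subsetneq L$ of rank at least $\gamma$.

Given (i) and (ii), induction on $o(i)$ using (R2) shows that $\operatorname{rank}L_i\le o(i)$. Together with (R1), this shows that Condition 2($\alpha$) holds exactly when all ranks are less than $\alpha$. This includes the case $\alpha=\infty$.

The conditions are all different. Given a countable $\beta$, let $W$ be the set of (codes of) sequences $s=((\beta_1,n_1),\dots,(\beta_r,n_r))$ with $r\ge0$, $\beta>\beta_1>\dots>\beta_r$, and natural numbers $n_j$. Let $L_s$ be $W$ with the nonempty initial segments of $s$ removed. Let $o(s)$ be the last ordinal in $s$, or $\beta$ if $s$ is empty. Then $L_t\subsetneq L_s$ exactly when $t$ properly extends $s$, so (i) and (ii) hold with empty $T_s$. For $\gamma<o(s)$, each finite subset of $L_s$ lies in $L_{s(\gamma,n)}$ for some $n$. By (R1) and induction, $\operatorname{rank}L_s=o(s)$, so the largest rank is $\beta$. In the family of all cofinite sets, every rank is $\infty$.

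A winning strategy for Guesser in $\Gamma(\mathcal S,\beta)$ gives one for every $\gamma<\beta$, by relabeling the stacks. He wins $\Gamma(\mathcal S,0)$ by answering lists of zeros whose lengths are those of the marks in a member of $\mathcal S$. Call $\mathcal S$ *universal* if he has a winning strategy in $\Gamma(\mathcal S,\infty)$. Otherwise, the *order* $\rho(\mathcal S)\ge1$ is the least $\beta$, a countable ordinal or $\infty$, for which he has no winning strategy in $\Gamma(\mathcal S,\beta)$.

THEOREM 2. *Let $\mathcal S$ be any criterion. If $\mathcal S$ is universal, every family is $\mathcal S$-identifiable. Otherwise, a family is $\mathcal S$-identifiable if and only if it satisfies Condition* 2($\rho(\mathcal S)$).

*Proof.* Under Condition 2($\rho(\mathcal S)$), use the learner of Theorem 1 with $T_g^{(n)}=T_g$, $o_n=o$, and arbitrary winning strategies for Guesser. If $\mathcal S$ is universal, use it with all $T_g$ empty, all labels $\infty$, and the comparisons of ordinals omitted. The verification is unchanged in both cases.

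Conversely, put $\rho=\rho(\mathcal S)$, and suppose $M$ succeeds on a family containing a language $K_0$ of rank at least $\rho$. We construct a winning strategy for Guesser in $\Gamma(\mathcal S,\rho)$, which is a contradiction.

After round $n$, with stack $(\lambda_0,\dots,\lambda_h)$, Guesser holds numbers $x_1,\dots,x_n$ and languages $K_0\supsetneq\dots\supsetneq K_h$ of the family. Each $K_r$ contains these numbers and has rank at least $\lambda_r$.

In round $n$ he keeps $K_0,\dots,K_{d_n}$. He lets $x_n$ be the least element of $K_{d_n}$ not used before, or any element of $K_{d_n}$ if all have been used. By (R2) he chooses languages for the remaining levels, each containing $x_1,\dots,x_n$. He answers $M(x_1,\dots,x_n)$ with each entry $g$ replaced by $r$ if $L_g=K_r$, and by $h+1$ if there is no such $r$.

If $d$ is infinite he wins. Otherwise $K_d$ is eventually constant and contains every $x_n$. Since $d_n=d$ infinitely often, the sequence $x_1,x_2,\dots$ presents $K_d$. The record of $M$ on it belongs to $\mathcal S$ and agrees with $X^d$ from some point on. So again Guesser wins. ∎

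COROLLARY 1. *For any two criteria $\mathcal S$ and $\mathcal S'$, either every $\mathcal S$-identifiable family is $\mathcal S'$-identifiable, or the reverse holds.*

*Proof.* Condition 2($\alpha$) becomes weaker as $\alpha$ increases. ∎

For Borel criteria we can say more. We use the theorem of Martin (1975) that a two-player game of perfect information, with countably many possible moves and a Borel winning condition, is determined.

THEOREM 3. *Let $\mathcal S$ be a Borel criterion that is not universal. Then $\rho=\rho(\mathcal S)$ is a countable ordinal. Moreover, there is a set $Z$ such that, relative to any oracle computing $Z$, an indexed family is $\mathcal S$-inferrable if and only if it satisfies Condition* 1($\rho$).

*Proof.* Martin's theorem applies to each game $\Gamma(\mathcal S,\beta)$. Let $\tau$ be a winning strategy for Presenter in $\Gamma(\mathcal S,\infty)$.

A *node* is a pair $(p,r)$, where $p$ is a finite play following $\tau$ that ends with Presenter's move in some round $n$, and $r>d_n$ is a level of its last stack. Put $(p',r')\prec(p,r)$ if $r'>r$, the play $p'$ equals or extends $p$, and all of Presenter's moves in $p'$ after $p$ have depth at least $r$.

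In an infinite descending sequence of nodes the levels tend to infinity. Since each stack is finite, the plays would have unbounded lengths. Their union would be a play following $\tau$ with $d$ infinite, which is impossible. Thus $\prec$ is well-founded. There are countably many nodes, so their heights under $\prec$ are less than some countable ordinal $\alpha$.

In a play following $\tau$, each level $r\ge1$ of the current stack determines a node $(p,r)$, where $p$ ends at the most recent move of depth less than $r$. Label level $r$ with the height of this node, and label level 0 with $\alpha$. The node of level $r+1$ lies below that of level $r$, so the labels decrease. In round $n$ the labels of levels $0,\dots,d_n$ are unchanged. This turns $\tau$ into a winning strategy in $\Gamma(\mathcal S,\alpha)$, whence $\rho\le\alpha$.

By determinacy, Presenter has a winning strategy in $\Gamma(\mathcal S,\rho)$. Let $Z$ code a well-ordering of type $\rho+1$ with its successor function, this strategy, and winning strategies for Guesser for all $\beta<\rho$. Then (E1) and (E2) hold relative to any oracle computing $Z$, and the proof of Theorem 1 relativizes. ∎

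## 5. CONDITIONS ON THE CRITERION

This section gives tests for effective order that do not mention the game. A set of records is $\Sigma^0_2$ if it is the union of *uniformly effectively closed* sets $P_1,P_2,\dots$. This means that from $m$ one can enumerate finite sequences of marks, called *forbidden*, so that $P_m$ consists of the records with no forbidden initial segment.

LEMMA. *Let $\mathcal S\subseteq\bigcup_mP_m$, where the $P_m$ are uniformly effectively closed. Let $V$ be a recursive tree of finite sequences of positive integers. Let $v$ be a recursive function on $V$ that takes the value $\alpha$ at the empty sequence and strictly smaller ordinal values on proper extensions. Suppose that whenever $(m_0,\dots,m_{r-1})\in V$ and $(m_0,\dots,m_r)\notin V$, there are no pairwise disjoint recursive records $Y^0\in P_{m_0},\dots,Y^r\in P_{m_r}$. Then* (E2) *holds for $\alpha$.*

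*If there are no such records at all, recursive or not, then Presenter has a strategy that wins every play of $\Gamma(\mathcal S,\alpha)$. For this conclusion the $P_m$ need only be closed, $\alpha$ need only be countable, and $V$ and $v$ need not be recursive.*

*Proof.* Say that $m<n$ is *excluded for $r$ in round $n$* if an initial segment of $X^r$ of length less than $n$ is forbidden for $P_m$ within $n$ steps. Let $m_r(n)$ be the least positive integer not so excluded. It is nondecreasing in $n$. It is eventually constant if $X^r\in\bigcup_mP_m$, and if it is eventually equal to $m$ then $X^r\in P_m$.

In round $n$, Presenter gives level $r$ the label $v(m_0(n),\dots,m_{r-1}(n))$, for all $r$ such that this sequence is in $V$. The labels decrease, so the stack is finite. For $n>1$, his depth is the largest level $r$ of the stack such that $m_0,\dots,m_{r-1}$ are unchanged from the preceding round.

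Then $m_0,\dots,m_{d-1}$ are eventually constant, and their final values form a member of $V$. Suppose $X^d\in\mathcal S$. Then $m_d$ is eventually constant too. The final sequence $(m_0,\dots,m_d)$ is not in $V$, for otherwise almost all depths would exceed $d$. But $X^0,\dots,X^d$ are pairwise disjoint, lie in $P_{m_0},\dots,P_{m_d}$, and are recursive if the answers are. This contradicts the hypothesis. ∎

COROLLARY 2. *Suppose that $\mathcal S$ has $k\ge1$ pairwise disjoint recursive members and is contained in a $\Sigma^0_2$ set that does not have $k+1$ such members. Then $\mathcal S$ has effective order $k$. Hence an indexed family is $\mathcal S$-inferrable if and only if it satisfies Condition* 1($k$).

*Proof.* Let $Y^0,\dots,Y^{k-1}$ be the members. Guesser answers $r$ where $Y^r$ has a 1, and 0 in the remaining positions. Then $X^r\in\mathcal S$ for all $r<k$, which gives (E1). For (E2), apply the Lemma to the tree of sequences $w$ of length at most $k$, with $v(w)=k-|w|$. ∎

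The next corollary concerns the criteria for which Angluin's own conditions remain correct. Let $\overline X$ be the record $X$ with every bit reversed. A set $U$ *separates* $\mathcal S$ if $X\in U$ and $\overline X\notin U$ for all $X\in\mathcal S$.

COROLLARY 3. (a) *If $\mathcal S$ has a recursive member and is separated by a $\Sigma^0_2$ set, then an indexed family is $\mathcal S$-inferrable if and only if it satisfies Angluin's Condition* 1.

(b) *If $\mathcal S$ is Borel, then Angluin's Condition* 2 *characterizes the $\mathcal S$-identifiable families if and only if some $F_\sigma$ set separates $\mathcal S$.*

*Proof.* Let $U=\bigcup_mP_m$ separate $\mathcal S$, and define $m_0(n)$ as in the Lemma. Presenter always plays the stack $(1,0)$. He uses depth 0 in the first round and whenever $m_0$ changes, and depth 1 otherwise. If $d=0$, then $X^0\notin U$, so $X^0\notin\mathcal S$. If $d=1$, then $X^0\in U$, so $\overline{X^0}\notin\mathcal S$. Since $X^1\le^*\overline{X^0}$, also $X^1\notin\mathcal S$.

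Thus Presenter wins $\Gamma(\mathcal S,1)$, by a recursive strategy when $U$ is $\Sigma^0_2$. A recursive member of $\mathcal S$ gives (E1) for $\alpha=1$. Theorems 1 and 2 now yield (a) and the "if" part of (b).

Conversely, if Condition 2(1) characterizes the identifiable families, then $\rho(\mathcal S)=1$, because the conditions are all different. By determinacy Presenter has a winning strategy in $\Gamma(\mathcal S,1)$. Given a record $X$, let Guesser answer it with zeros and ones so that $X^0=X$ and $X^1=\overline X$. The set $U$ of those $X$ for which almost all depths equal 1 is $F_\sigma$. Since Presenter wins, $X\in\mathcal S$ forces $d=1$, and $\overline X\in\mathcal S$ forces $d=0$. So $U$ separates $\mathcal S$. ∎

A single-guess criterion given by $\mathcal A$ is *finite-state* if a Büchi automaton accepts exactly the characteristic sequences of the members of $\mathcal A$. Sets accepted by such automata are effectively closed under Boolean operations, have a decidable emptiness problem, and contain an ultimately periodic sequence if nonempty (see Thomas (1990)). We also use the theorem of Büchi and Landweber (1969): in a game over finite alphabets whose winning condition is given by such an automaton, one player has a finite-state winning strategy, and both the player and the strategy can be computed.

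THEOREM 4. *Let $\mathcal S$ be a finite-state single-guess criterion, given by an automaton with $N$ states. Either every indexed family is $\mathcal S$-inferrable, or there is a $k$ with $1\le k\le N$ such that the $\mathcal S$-inferrable indexed families are exactly those satisfying Condition* 1($k$). *The case, and the number $k$, can be computed from the automaton.*

*Proof.* We can decide whether some accepted sequence contains $0^N$ infinitely often.

Suppose one does. Then some $uwww\cdots$ is accepted, where $w$ ends in $0^N$. Replacing $w$ by a power, we may assume that $N!$ divides $|w|$. In an accepting run, each of these blocks $0^N$ contains a loop of length at most $N$. Hence any multiple of $|w|$ zeros may be inserted after each copy of $w$.

Divide the positions after $u$ into consecutive slots of length $|w|$. By the closure properties of $\mathcal A$, every sequence that has all ones in infinitely many slots is accepted. A learner that devotes infinitely many slots to each index therefore succeeds on every family.

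Now suppose none does. Then every member of $\mathcal A$ has lower density at least $1/N$. The single-guess criterion "lower density greater than $1/(N+1)$" is $F_\sigma$, contains $\mathcal S$, and has no $N+1$ pairwise disjoint members. By the Lemma, Presenter wins $\Gamma(\mathcal S,N)$.

For $k\le N$, restrict Guesser in $\Gamma(\mathcal S,k)$ to answers consisting of one number at most $k$, and let an illegal move lose for Presenter. The theorem of Büchi and Landweber applies to this game. Compute the least $k$ for which Presenter wins. Then $1\le k\le N$, and Guesser's strategies for the smaller values give (E1).

Presenter extends his strategy to the unrestricted game by treating every other answer as $(0)$. This can only enlarge the set of rounds with answer $(d)$, so he still wins. Thus (E2) holds, and Theorem 1 applies. ∎

## 6. EXAMPLES

In the first four examples, Presenter's strategy from the Lemma wins every play. The effective order found there is therefore also the order, and both Theorems 1 and 2 apply.

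EXAMPLE 1. Let $0<p\le1$ be real, and require a single guess that is right on a set of times of lower density at least $p$. Put $k=\lfloor1/p\rfloor$. The residue classes modulo $k$ give $k$ pairwise disjoint recursive members. The weaker criterion "lower density greater than $1/(k+1)$" is $\Sigma^0_2$: it says that for some $m$, at every time $n\ge m$, the mark has length one and the proportion of right guesses so far is at least $1/(k+1)+1/m$. It has no $k+1$ pairwise disjoint members. By Corollary 2, both criteria have effective order $k$.

In particular, Angluin's Condition 1 is already necessary for a recursive learner to be right with lower density greater than $1/2$ on every presentation. For lower density at least $1/2$, even her Condition 2 is not necessary.

EXAMPLE 2. Require that almost all lists have length at most $k$ and contain a right guess. Corollary 2 gives effective order $k$. Theorem 2 yields the characterization of Charikar, Pabbaraju, and Tewari, in the form of Condition 2($k$). Theorem 1 yields its counterpart for recursive learners.

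EXAMPLE 3. Require that almost all lists contain a right guess and that their lengths be bounded, where the bound may depend on the language and the presentation. This criterion has effective order $\omega$.

For finite $\beta$, Guesser always answers $(0,\dots,\beta)$. Let $P_m$ consist of the records whose marks from the $m$th on have length at most $m$ and contain a 1. Let $V$ consist of the empty sequence, with value $\omega$, and the sequences $(m_0,\dots,m_{r-1})$ with $1\le r\le m_0$, with value $m_0-r$. The Lemma applies, because $m_0+1$ disjoint marks of length at most $m_0$ cannot all contain a 1. Thus a family is identifiable with bounded lists exactly when each of its languages has finite rank.

EXAMPLE 4. Every countable ordinal $\alpha\ge1$ is the order of an $F_\sigma$ single-guess criterion, which has effective order $\alpha$ if $\alpha$ is recursive.

Assign distinct primes $p_s$ to the nonempty decreasing sequences $s$ of ordinals below $\alpha$, effectively if $\alpha$ is recursive. Let $A_s$ be the set of positive multiples of $p_s$ that are not divisible by $p_t$ for any nonempty proper initial segment $t$ of $s$. If $s$ and $t$ are equal or incomparable, then $A_s\cap A_t$ contains all positive powers of $p_sp_t$, and so is infinite. The criterion requires that, for some $s$, the guess be right at almost all times in $A_s$.

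For $\beta<\alpha$, Guesser answers in round $n$ with the least level $r$ such that $p_{(\lambda_0,\dots,\lambda_r)}$ divides $n$, or with 0 if there is none. If $s$ is the eventual value of $(\lambda_0,\dots,\lambda_d)$, he answers $d$ at almost all times in $A_s$. So he wins.

For Presenter, number the closed sets by the pairs $(s,b)$. The set for $(s,b)$ requires that, from time $b$ on, the marks have length one and equal 1 on $A_s$. Let $V$ consist of the finite sequences of pairs whose first components are distinct and pairwise comparable. A sequence outside $V$ admits no pairwise disjoint records, by the intersection property above.

Consider a nonempty member of $V$. Let $(\beta_0,\dots,\beta_r)$ be its longest first component, and let $q$ count the nonempty initial segments of this sequence that do not occur as first components. Give the member the value $\beta_r+q$. Since $q\le r$, this is at most $\beta_0<\alpha$. Appending an unused initial segment decreases $q$. Appending an extension $(\beta_0,\dots,\beta_{r'})$ gives the value $\beta_{r'}+(r'-r+q-1)$, which is less than $\beta_r+q$ because $\beta_{r'}+(r'-r)\le\beta_r$. So the Lemma applies.

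EXAMPLE 5. Let $\mathcal F$ be any proper filter containing the cofinite sets, regarded as a single-guess criterion. A set is *positive* if its complement is not in $\mathcal F$. The filter is a *weak P-filter* if for all $B_1,B_2,\dots\in\mathcal F$ there is a positive $Y$ with every $Y-B_j$ finite. We show that $\mathcal F$ has order 1 if it is a weak P-filter, and is universal otherwise. The argument adapts those of the papers on filters cited in Section 1.

Let $\mathcal F$ be a weak P-filter, and suppose Guesser has a winning strategy in $\Gamma(\mathcal F,1)$. Let Presenter always use the stack $(1,0)$. For each legal nonempty finite sequence $p$ of depths, let $B_p\in\mathcal F$ be the set of rounds in which Guesser answers $(1)$ when $p$ is followed by depth 1 forever. Take a positive $Y$ with every $Y-B_p$ finite. Choose $1=n_0<n_1<\cdots$ so that each $n\in Y$ with $n\ge n_{j+1}$ lies in $B_p$ for all $p$ of length $n_j$.

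For one of the two parities of $j$, the union of the sets $Y\cap[n_{j+1},n_{j+2})$ is positive. Let Presenter use depth 0 just in round 1 and in the rounds $n_j$ with $j$ of that parity. Then $d=0$, while Guesser answers $(1)$ on a positive set. So Guesser loses, a contradiction.

Now let $B_1\supseteq B_2\supseteq\cdots$ witness that $\mathcal F$ is not a weak P-filter. Let $a(n)$ be the largest $j\le n$ with $n\in B_j$, or 0 if there is none. For any family, guess at time $n$ the least $g\le n$ with $L_g[a(n)]=D_n[a(n)]$, or 1 if there is none.

Let $m$ be the least index of the target $K$, and take $b\ge m$ with $L_g[b]\ne K[b]$ for all $g<m$. Let $Y$ be the set of times $n\ge b$ in $B_b$ at which the guess is wrong. At such times $D_n[a(n)]\ne K[a(n)]$. Hence for each $j$ only finitely many $n\in Y$ have $a(n)<j$, and $Y-B_j$ is finite. So $Y$ is not positive, and the guess is right on a member of $\mathcal F$. Every family is thus identifiable, and $\mathcal F$ is universal by Theorem 2.

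## 7. NECESSITY OF THE ORACLE

We show that the oracle in Theorem 3 cannot be omitted, even for an arithmetical criterion of order 1. Angluin (1980, Theorems 1 and 2) proved that some indexed family satisfies her Condition 2 but not her Condition 1. It therefore suffices to prove the following.

THEOREM 5. *There is an arithmetical single-guess criterion $\mathcal S$ of order* 1 *such that an indexed family is $\mathcal S$-inferrable if and only if it satisfies Angluin's Condition* 2.

*Proof.* We use the nondeficiency stages of Dekker (1954). Let $z_1,z_2,\dots$ be a one-to-one recursive enumeration of $\varnothing'$, and put

$$A=\{n:z_t>z_n\text{ for all }t>n\}.$$

This set is infinite, and for $n\in A$ the set $\{z_1,\dots,z_n\}$ agrees with $\varnothing'$ up to $z_n$. Let $\mathcal S$ require a right guess at almost all times in $A$. It is arithmetical and $F_\sigma$, and has no two disjoint members. By the Lemma its order is 1, so Condition 2 is necessary.

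Assume Condition 2. With oracle $\varnothing'$, enumerate a set $T_i$ as follows, starting with $b=0$. Output the elements of $L_i[b]$ and search for $j$ with $L_i[b]\subseteq L_j\subsetneq L_i$. If one is found, increase $b$ by one and repeat. By Condition 2 some search never ends, so $T_i$ is a finite telltale for $L_i$. The learner works as follows.

*Stage $n$.* For each $g\le n$, run the enumeration of $T_g$ for $n$ steps with oracle $\{z_1,\dots,z_n\}$, stopping at any query greater than $z_n$. Call its output $T_{g,n}$. Guess the least $g\le n$ with $T_{g,n}\subseteq D_n\subseteq L_g$, or 1 if there is none.

Since $z_n$ tends to infinity, for each $g$ we have $T_{g,n}=T_g$ at all large $n\in A$. On a presentation of a language $K$ of the family, the guess at all large $n\in A$ is therefore the least $g$ with $T_g\subseteq K\subseteq L_g$. This is an index of $K$. ∎

## 8. REMARKS

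For unrestricted learners, Theorem 2 covers every criterion. We do not know whether the order $\infty$, which Theorem 3 excludes for Borel criteria, occurs for some other criterion. For recursive learners without an oracle we have not treated every criterion, and Theorem 5 shows that the order alone does not determine the answer.

Throughout, guesses are indices in the given family, and success is insensitive to finitely many of them. Bounds on the total number of mind changes fall outside this setting, as does effective inference of families that are only recursively enumerable.
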